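# Sharp Gaussian Rates for SGD without Short-Range Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent Gaussian errors, the rescaled stationary error of least-squares SGD converges to a Gaussian law in total variation as the step $a$ vanishes. Li and Wu proved a first-order expansion when the Gram matrices have $q>2$ moments and summable functional dependence. We determine how far these hypotheses can be weakened. If the dependence coefficients decay like $k^{-b}$, the worst-case error has exponent exactly $(\min\{1,\,q-1,\,q-1/b,\,q^2(b-1/2)\})_+$. For $q\ge2$, the expansion holds above $b=\max\{1/(q-1),\,1/2+1/q^2\}$. Below this curve, every Gaussian law can be polynomially less accurate. We also find the exact exponent under strong mixing, and characterize the marginal laws that guarantee the expansion under arbitrary dependence. Gaussian marginals guarantee it in dimension one. In every higher dimension they allow arbitrarily slow convergence.

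## 1 Introduction

The small-step Gaussian limit of stochastic gradient descent (SGD) supplies confidence regions for the last iterate. Their accuracy depends on how quickly the limit is approached. We ask which assumptions on the data are needed for a given rate.

Consider least-squares SGD with a stationary design,
$$Y_i=X_i^\top\beta^*+Z_i,\qquad \beta_i=\beta_{i-1}+aX_i(Y_i-X_i^\top\beta_{i-1}).\tag{1}$$
For independent Gaussian errors, Li and Wu (2026a) prove convergence in total variation (TV) from a second design moment. With a fourth moment, they obtain an order-$a$ expansion conditional on almost every design path. Its coefficient depends only on the marginal law of $X_0$. Their unconditional expansion requires more moments and short-range dependence, although neither appears in its conclusion.

Standard Gaussian marginals show that the need for a temporal assumption depends on the dimension $p$. Let $\Delta(a)$ be the TV error and $\phi$ the standard normal density. We prove
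$$p=1:\quad \Delta(a)\sim\tfrac32\phi(1)\,a\ \text{ for every design};\qquad p\ge2:\quad \Delta(a)\text{ can vanish arbitrarily slowly}.$$
One large covariate can inflate the conditional covariance of the iterate. In dimension one, later covariates of ordinary size remove the excess. In dimension two, they can stay on a line and leave the perpendicular excess untouched.

**Gaussian rates and lower bounds.** The closest result is Theorem 5.2 of Li and Wu (2026a). We reach the endpoint $q=2$ that their argument excludes, cover nonsummable dependence, and give lower bounds with matching exponents. Seo (2026) and Zhang and Xie (2026) obtain sharp $\sqrt a$ Wasserstein rates for contractive recursions with uniformly ergodic Markov noise. Belomestny et al. (2026) give lower bounds for averaged iterates. Our setting has unbounded multipliers and slow mixing, and the iterate need not have moments.

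**Sharp dependence conditions.** For partial sums, Jirak (2020, 2026) studies the sharp dependence conditions for Berry–Esseen bounds. Arbitrarily slow convergence of ergodic averages goes back to Krengel (1978). Long holding times are a classical source of counterexamples (Davydov, 1973), and sharp quantile conditions appear in Doukhan et al. (1994). Our examples combine long holding times with the single-shock amplification of Li and Wu (2026a).

**Stationary balance.** Equating energy before and after an update is standard in adaptive filtering (Sayed, 2003) and is used for nonlinear recursions by Li and Wu (2026b). We use a logarithmic version at every level, which needs no iterate moment. The dependence estimates use the coupling of Wu (2005) and finite-range approximation as in Liu et al. (2013).

**Order of the results.** Theorem 3.1 treats Gaussian marginals, and Theorem 3.2 classifies all marginals. Theorems 4.1 and 4.2 give the worst-case exponents. Section 5 explains the method, and the appendices contain the proofs.

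## 2 Model and assumptions

Fix $p\ge1$. A *design* is a causal process $X_i=\mathsf G(\ldots,\varepsilon_{i-1},\varepsilon_i)\in\mathbb R^p$ with iid innovations. Put
$$H_i=X_iX_i^\top,\qquad h_i=\|X_i\|^2,\qquad A_i=I-aH_i.$$
Matrix norms are operator norms unless marked otherwise. The following assumptions hold throughout.

**Assumption 1 (Design).** $\mathbb Eh_0<\infty$ and $H=\mathbb EH_0\succ0$.

**Assumption 2 (Errors).** The $Z_i$ are iid $N(0,\sigma^2)$ with $\sigma>0$, independent of the design.

A superscript $\{j\}$ means that $\varepsilon_j$ is replaced by an independent copy. The functional dependence and strong mixing coefficients are
$$\delta_{H,q}(k)=\|H_k-H_k^{\{0\}}\|_q,\qquad \alpha(n)=\sup|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|,$$
where $B\in\sigma(X_i:i\le0)$ and $B'\in\sigma(X_i:i\ge n)$. Constants $c,C>0$ may depend on the design and on fixed parameters, but not on $a$.

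For $R\succeq0$, write $\gamma(R)=N_p(0,\sigma^2(I+R)/2)$. When $\mathbb Eh_0^2<\infty$, let $J$ solve $HJ+JH=\mathbb EH_0^2$. We use the following known facts.

**Proposition 2.1** (Li and Wu, 2026a, Theorems 4.1, 4.3 and 5.1). *For each design there is $a_0>0$ such that, for $a\le a_0$, recursion (1) has a unique stationary solution, and*
$$R_i=a^2\sum_{j\ge0}(A_i\cdots A_{i-j+1})H_{i-j}^2(A_i\cdots A_{i-j+1})^\top\tag{2}$$
*converges almost surely. Given the design, the stationary variable $(\beta_0-\beta^*)/\sqrt a$ has law $\gamma(R_0)$. As $a\downarrow0$, $R_0\to0$ almost surely. If $\mathbb Eh_0^2<\infty$, then $d_{\rm TV}(\gamma(R_0),\gamma(aJ))=o(a)$ almost surely.*

We always take $a\le a_0$. Let $\mu_a=\mathbb E\gamma(R_0)$ be the unconditional law, and define
$$\Delta(a)=d_{\rm TV}(\mu_a,\gamma(0)),\qquad \Delta_*(a)=\inf_{\gamma\text{ Gaussian}}d_{\rm TV}(\mu_a,\gamma)\le\Delta(a).$$
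The infimum allows any mean and covariance. We say that *the first-order expansion holds* if
$$\mathbb Eh_0^2<\infty\quad\text{and}\quad d_{\rm TV}(\mu_a,\gamma(aJ))=o(a).\tag{E}$$
By differentiating the Gaussian density, (E) implies $\Delta(a)/a\to\frac14\mathbb E|G^\top JG-\operatorname{tr}J|>0$, where $G\sim N_p(0,I)$. Li and Wu prove (E) when $h_0\in L^q$ and $\sum_k\delta_{H,q}(k)<\infty$ for some $q>2$.

## 3 Gaussian marginals with no convergence rate

**Theorem 3.1 (Same marginals, different dimensions).**

1. *Every scalar design with $N(0,1)$ marginal satisfies (E), and $\Delta(a)\sim\frac32\phi(1)a$.*
2. *Let $p\ge2$, and let $f(a)\to0$ as $a\downarrow0$. Some design with $N_p(0,I)$ marginal has $\Delta_*(a)\ge f(a)$ for all small $a$.*

The design in part 2 repeatedly draws two independent Gaussian vectors. It shows the first once, then holds the second for a time determined by the norm of the first. The marginal remains Gaussian because the held vector is independent of its holding time.

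### 3.1 An exact condition on the marginal

Let $F$ be a marginal law satisfying Assumption 1. For $p=1$, let $Q$ be the quantile function of the size-biased law $B\mapsto\mathbb E[h_0\mathbf 1\{h_0\in B\}]/H$. Set
$$\mathcal I(F)=\int_0^1\frac{Q(1-v)}{Q(v)}\,dv.$$

**Theorem 3.2 (Marginals that guarantee the expansion).** *Every design with marginal $F$ satisfies (E) if and only if either $F$ has bounded support, or*
$$p=1,\qquad F\{0\}=0,\qquad \mathcal I(F)<\infty.\tag{3}$$
*Moreover:*

1. *Under (3), every such design has $\Delta(a)\le2H\,\mathcal I(F)\,a$.*
2. *Suppose $F$ has unbounded support, and either $p\ge2$ or $F\{0\}>0$. For each $f(a)\to0$, some design with marginal $F$ has $\Delta_*(a)\ge f(a)$ for all small $a$.*
3. *If $p=1$, $F\{0\}=0$ and $\mathcal I(F)=\infty$, some design with marginal $F$ has $\limsup_{a\downarrow0}\Delta(a)/a=\infty$.*

For $F=N(0,1)$, the size-biased law is $\chi^2_3$. Thus $Q(v)\asymp v^{2/3}$ and $Q(1-v)\asymp\log(1/v)$ as $v\downarrow0$, and (3) holds. Since $J=3/2$ and $\mathbb E|G^2-1|=4\phi(1)$, Theorem 3.1 follows.

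For a Student $t_\nu$ marginal with $\nu>2$, the same quantiles have orders $v^{2/3}$ and $v^{-2/(\nu-2)}$. This marginal guarantees (E) exactly when $\nu>8$, although $J$ is finite for all $\nu>4$.

## 4 Sharp rates under long-range dependence

We now restrict the dependence and prescribe only a moment of the marginal. Both theorems hold in every dimension.

For $q>1$ and $b>0$, let $\mathcal D(q,b)$ contain the designs with $h_0\in L^q$ and $\delta_{H,q}(k)=O(k^{-b})$. Define
$$\kappa(q,b)=\Big(\min\Big\{1,\ q-1,\ q-\frac1b,\ q^2\Big(b-\frac12\Big)\Big\}\Big)_+,\qquad b_*(q)=\max\Big\{\frac1{q-1},\ \frac12+\frac1{q^2}\Big\}.$$

**Theorem 4.1 (Functional dependence).** *Let $\kappa=\kappa(q,b)$ and $\epsilon>0$.*

1. *Every design in $\mathcal D(q,b)$ has $\Delta(a)=O(a^{\kappa-\epsilon})$.*
2. *If $\kappa<1$, some design in $\mathcal D(q,b)$ has $\Delta_*(a)\ge a^{\kappa+\epsilon}$ for all small $a$.*
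3. *If $q\ge2$ and $b>b_*(q)$, every design in $\mathcal D(q,b)$ satisfies (E). So does every design with $h_0\in L^2$ and $\sum_k\delta_{H,2}(k)<\infty$.*

By part 2, the expansion can fail whenever $q<2$ or $b<b_*(q)$. The threshold equals $1$ at $q=2$, equals $11/18$ at $q=3$, and decreases to $1/2$. Summability can therefore be weakened for every $q>2$. The two branches of $b_*$ meet at $q\approx2.52$.

**Theorem 4.2 (Strong mixing).** *For $q>1$ and $\theta>0$, consider the designs with $h_0\in L^q$ and $\alpha(n)=O(n^{-\theta})$. Put*
$$\kappa=\min\{1,\ q-1,\ q\theta/(1+\theta)\}.$$
*Each such design has $\Delta(a)=O(a^\kappa)$. If $\kappa<1$, then for each $\epsilon>0$ one of them has $\Delta_*(a)\ge a^{\kappa+\epsilon}$ for all small $a$. All of them satisfy (E) if and only if $q\ge2$ and $\theta\ge1/(q-1)$.*

## 5 Proof mechanism: logarithmic balance and recent excitation

**One bounded statistic.** Set $\psi_i=\|R_i\|/(1+\|R_i\|)$. Because $R_0\succeq0$, coverage errors from different design paths cannot cancel.

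**Lemma 5.1 (Reduction).**

1. *For each fixed centered ball $B$ of positive radius,*
$$c\,\mathbb E\psi_0\le\gamma(0)(B)-\mu_a(B)\le\Delta(a)\le2\sqrt p\,\mathbb E\psi_0.$$
2. *If $\mathbb Eh_0^2<\infty$ and $\lim_{s\to\infty}\limsup_{a\downarrow0}\mathbb E(\psi_0/a-s)_+=0$, then (E) holds.*
3. *For all small $a$, $\Delta_*(a)\ge c\,\mathbb P(\|R_0\|\ge1)$.*

By part 1, all our rates also describe the undercoverage of Gaussian confidence balls.

**Recent excitation.** Write $\langle x\rangle=\min\{1,x_+\}$ and
$$g_i=\Big\langle\lambda_{\min}\Big(\sum_{j=1}^mH_{i+j}\Big)-1\Big\rangle\,\Big\langle M-\max_{1\le j\le m}h_{i+j}\Big\rangle .$$
By ergodicity and $H\succ0$, we can fix $m$ and $M$ so that $c_0=\mathbb Eg_0/3>0$. When $g_i>0$, the next $m$ covariates are bounded and excite every direction. Define
$$\bar g_n=\frac1n\sum_{k=1}^ng_{-k},\qquad N=\min\{n\ge1:\bar g_n\ge c_0\},\qquad S=\Big(\sum_{0\le i<N}h_{-i}^q\Big)^{1/q}.$$
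The ergodic theorem gives $N<\infty$ almost surely.

**Proposition 5.2 (Excitation bound).** *Suppose $h_0\in L^q$ with $q>1$. If $\mathbb P(S>y)=O(y^{-\lambda})$ with $\lambda>0$, then $\Delta(a)=O(a^{\min\{1,q-1,\lambda\}})$. If $q\ge2$ and $\mathbb P(S>y)=o(1/y)$, then (E) holds.*

**Three ways to retain a shock.** The following orders guide the constructions in Appendix D. A shock $h_i\ge1/a$ can occur at rate about $a^q$, and it forces $\|R_i\|\ge1$.

- Independent data retain it for $1/a$ updates, giving $a^{q-1}$.
- The shock can switch off the design for $a^{-1/b}$ updates, giving $a^{q-1/b}$.
- Many innovations together can switch off ordinary covariates for $n$ updates, with probability about $n^{-q(b-1/2)}$. For $n=a^{-q}$, that interval contains a shock by chance, giving $a^{q^2(b-1/2)}$.

Appendix C proves that no other mechanism gives a smaller exponent.

## 6 Discussion

Moments and dependence control different parts of the error. Moments limit how often the conditional covariance is inflated, and dependence limits how long the inflation lasts. For scalar designs satisfying (3), the marginal law controls both.

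The results concern stationary iterates with independent Gaussian errors in fixed dimension. Upper and lower bounds match in their exponents, and we do not identify possible slowly varying factors. On the curve $b=b_*(q)$, $q\ge2$, the exponent is one, but we do not decide whether (E) holds throughout the class.

## Appendix A. From conditional covariance to total variation

*Proof of Lemma 5.1.* Rescale so that $\sigma^2=2$.

(1) For $R\succeq0$, the relative entropy of $\gamma(R)$ with respect to $\gamma(0)$ is at most $\|R\|_{\rm F}^2/4$. Pinsker's inequality gives
$$d_{\rm TV}(\gamma(R),\gamma(0))\le\min\{1,\sqrt p\|R\|\}\le2\sqrt p\,\frac{\|R\|}{1+\|R\|}.\tag{4}$$
Averaging proves the upper bound.

Let $B$ have radius $\sqrt z$, and let $T\sim\chi^2_{p-1}$, with $T=0$ if $p=1$. Keeping only the largest eigenvalue of $R_0$ gives
$$\gamma(R_0)(B)\le\mathbb E_T\big[2\Phi\big(\sqrt{(1-\psi_0)(z-T)_+}\big)-1\big],$$
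where $\Phi$ is the normal distribution function. At $\psi_0=0$ the right side equals $\gamma(0)(B)$. Since $1-\sqrt{1-\psi_0}\ge\psi_0/2$, the deficit is at least $\psi_0\,\phi(\sqrt z)\,\mathbb E\sqrt{(z-T)_+}$.

(2) The variable $D_a=a^{-1}d_{\rm TV}(\gamma(R_0),\gamma(aJ))$ tends to zero almost surely. By (4), $D_a\le C(1+\psi_0/a)$. Hence
$$D_a\le\min\{D_a,C(1+s)\}+C(\psi_0/a-s)_+.$$
Take expectations, let $a\downarrow0$, and then let $s\to\infty$. Thus $\mathbb ED_a\to0$, and convexity of TV gives (E).

(3) Some diagonal entry $\rho$ of $R_0$ satisfies $\mathbb P(\rho\ge1/p)\ge\mathbb P(\|R_0\|\ge1)/p$. Let $\varphi$ be the characteristic function of the corresponding coordinate of $\mu_a$, and put $V=e^{-(1+\rho)/2}$. Then $\varphi(\sqrt2)-\varphi(1)^2=\operatorname{Var}V$.

For any Gaussian law $\gamma$, the corresponding characteristic function satisfies $|\tilde\varphi(\sqrt2)|=|\tilde\varphi(1)|^2$ and $|\varphi-\tilde\varphi|\le2d_{\rm TV}(\mu_a,\gamma)$. Therefore
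$$6\Delta_*(a)\ge\operatorname{Var}V\ge c\,\mathbb P(\rho\ge1/p)\,\mathbb P(\|R_0\|\le1/(2p)).$$
The last probability tends to one. ∎

## Appendix B. Logarithmic balance and the excitation bound

**Lemma B.1 (Balance without moments).** *Let $W,W'$ be finite nonnegative variables with the same law. If $W'-W\le D$ and $D$ is integrable, then $\mathbb ED\ge0$.*

*Proof.* The variables $W'\wedge K-W\wedge K$ have mean zero and are at most $D_+$. They converge to $W'-W$ as $K\to\infty$. Apply the reverse Fatou lemma. ∎

Write $x_i=ah_i$, and let $\Pi_i$ be the orthogonal projection onto $\mathbb RX_i$. For $0\le t<1$, put
$$\rho_t=\frac t{1-t},\qquad W_i=\log^+\frac{1+\|R_i\|}{1+\rho_t},\qquad\text{so that}\quad(\psi_i-t)_+=(1-t)(1-e^{-W_i}).\tag{5}$$
The recursion $R_i=A_iR_{i-1}A_i+x_i^2\Pi_i$ is equivalent to
$$R_i-\rho_tI=A_i(R_{i-1}-\rho_tI)A_i+(1+\rho_t)\,x_i(x_i-2t)\,\Pi_i.\tag{6}$$
Apply (6) with $\max\{t,\psi_{i-1}\}$ in place of $t$. The first term on the right is then negative semidefinite, and taking logarithms gives
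$$W_i-W_{i-1}\le\log\big(1+x_i(x_i-2t)_+\big).\tag{7}$$

*Proof of Proposition 5.2.* Let $aM/2\le t<1$. On $\{g_0>0\}$, we have $h_1,\ldots,h_m\le M$ and $\sum_{j=1}^mH_j\succeq I$. Expanding the product gives $\|A_m\cdots A_1\|\le1-a+Ca^2$, whose square is at most $1-a$ for small $a$.

Also $x_j\le2t$ on this block, so (6) yields $e^{W_m}-1\le(1-a)(e^{W_0}-1)$. Consequently,
$$W_m-W_0\le-a(1-e^{-W_0})\le-ag_0(\psi_0-t)_+.$$
On $\{g_0=0\}$, sum (7) instead. Lemma B.1 now gives
$$\mathbb E[g_0(\psi_0-t)_+]\le\frac ma\,\mathbb E\big[\log(1+x_0^2)\mathbf 1\{x_0>2t\}\big].\tag{8}$$

We next remove the weight $g_0$. Put $r=\max\{q,2\}$ and $r'=r/(r-1)$, and let $0<t<1/3$. By (5), $(\psi_i-t)_+$ is an increasing 1-Lipschitz function of $W_i$. Thus (7) gives
$$(\psi_i-t)_+-(\psi_{i-1}-t)_+\le x_i^2\mathbf 1\{x_i>2t\}\le t^{2-r}x_i^r.$$
Since $r\ge q$, the right sides sum to at most $t^{2-r}(aS)^r$ over $-N<i\le0$. This is less than $t$ when $(aS)^{r'}<t$. If also $\psi_0>3t$, it follows that $\psi_{-k}>2t$ for $1\le k\le N$. In that case,
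$$\frac1N\sum_{k=1}^Ng_{-k}\mathbf 1\{\psi_{-k}>2t\}\ge c_0.$$
For a nonnegative stationary sequence $(f_k)$, the maximal ergodic inequality states that $\mathbb P(\sup_nn^{-1}\sum_{k=1}^nf_k\ge c_0)\le\mathbb Ef_1/c_0$. Hence
$$\mathbb P(\psi_0>3t)\le c_0^{-1}\mathbb E[g_0\mathbf 1\{\psi_0>2t\}]+\mathbb P((aS)^{r'}\ge t).$$
Fix $s\ge M$ and take $a<1/(3s)$. Integrate over $as<t<1/3$, and use (8) at level $2as$. With $C$ independent of $s$, we obtain
$$\mathbb E(\psi_0-3as)_+\le\frac Ca\mathbb E\big[\log(1+a^2h_0^2)\mathbf 1\{h_0>s\}\big]+3r'\int_0^1u^{r'-1}\mathbb P(S>u/a)\,du.\tag{9}$$

The inequality $\log(1+x^2)\le Cx^{\min\{q,2\}}$ bounds the first term by $Ca^{\min\{1,q-1\}}$. Since $r'>1$, the second is $O(a^{\min\{1,\lambda\}})$. Taking $s=M$ and using Lemma 5.1(1) proves the rate.

If $\mathbb P(S>y)=o(1/y)$, dominated convergence makes the second term $o(a)$. For $q\ge2$, the first is at most $Ca\,\mathbb E[h_0^2\mathbf 1\{h_0>s\}]$. Lemma 5.1(2) then gives (E). ∎

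## Appendix C. Excitation tails and the upper bounds

**Lemma C.1.** *If $h_0\in L^q$ and $\mathbb P(N>n)=O(n^{-\theta})$ with $\theta>0$, then $\mathbb P(S>y)=o(y^{-q\theta/(1+\theta)})$.*

*Proof.* Put $z=y^q$ and $n=\lceil Kz^{1/(1+\theta)}\rceil$ for a fixed $K$. Among $n$ terms, those below $z/(2n)$ contribute at most $z/2$. Markov's inequality gives
$$\mathbb P(S^q>z)\le Cn^{-\theta}+\frac{2n}z\mathbb E\big[h_0^q\mathbf 1\{h_0^q>z/(2n)\}\big]\le(CK^{-\theta}+o(1))\,z^{-\theta/(1+\theta)}.$$
Let $z\to\infty$ and then $K\to\infty$. ∎

We will repeatedly use $\{N>n\}\subset\{\bar g_n<c_0\}$ and $\mathbb E\bar g_n=3c_0$.

### C.1 Strong mixing

*Proof of the upper bounds in Theorem 4.2.* Replacing $\theta$ by $\min\{\theta,1\}$ does not change $\kappa$, so assume $\theta\le1$.

We use the classical fourth-moment calculation (see Rio, 2017, Chapter 2). Put $\zeta_i=g_i-\mathbb Eg_i$, and let $d$ be the largest consecutive gap in $i\le j\le k\le l$. The covariance inequality for bounded mixing variables gives
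$$|\mathbb E\zeta_i\zeta_j\zeta_k\zeta_l|\le C(1+d)^{-\theta}+C(1+j-i)^{-\theta}(1+l-k)^{-\theta}.$$
At most $3n(1+d)^2$ such quadruples in a window of length $n$ have largest gap $d$. Hence
$$n^4\,\mathbb E(\bar g_n-3c_0)^4\le Cn\sum_{d\le n}(1+d)^{2-\theta}+C\Big(n\sum_{d\le n}(1+d)^{-\theta}\Big)^2\le Cn^{4-\theta}.$$
Thus $\mathbb P(N>n)=O(n^{-\theta})$. Lemma C.1 and Proposition 5.2 give the rate, and give (E) when $\kappa=1$. ∎

### C.2 Functional dependence

For $\mathcal J\subset\mathbb Z$, let $\mathbb E^{\mathcal J}$ integrate out the innovations indexed by $\mathcal J$. For $f\in L^q$, reveal these innovations one at a time. Each resulting martingale difference is a conditional expectation of $f-f^{\{j\}}$. Burkholder's inequality therefore gives
$$\|f-\mathbb E^{\mathcal J}f\|_q^{q\wedge2}\le C_q\sum_{j\in\mathcal J}\|f-f^{\{j\}}\|_q^{q\wedge2}.\tag{10}$$
Each $g_i$ is Lipschitz in $H_{i+1},\ldots,H_{i+m}$. With $\delta_{H,q}(k)=0$ for $k<0$, it follows that
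$$D_{n,j}:=\|\bar g_n-\bar g_n^{\{j\}}\|_q\le\frac Cn\sum_{i=1-n}^{m-1}\delta_{H,q}(i-j).\tag{11}$$
In $\mathcal D(q,b)$ with $b<1$, considering $|j|\le2(n+m)$ and $|j|>2(n+m)$ separately gives
$$D_{n,j}\le C(n+|j|)^{-b}.\tag{12}$$

For $q>2$, Lemma C.1 is too crude, since it lets all large covariates coincide with poor excitation. The next lemma limits that coincidence.

**Lemma C.2.** *In $\mathcal D(q,b)$ with $q>2$ and $1/2<b<1$,*
$$\mathbb P(S>y)=O(y^{-\lambda}\log y),\qquad\lambda=\min\{q-1/b,\ q^2(b-1/2)\}.$$

*Proof.* Put $\omega=q(b-1/2)$, $d=qb=\omega+q/2>1$ and $z=y^q\ge2$. By (10) and (12),
$$\|\bar g_n-3c_0\|_q^q\le Cn^{-\omega},\qquad\|\bar g_n-\mathbb E^{\mathcal J}\bar g_n\|_q^q\le C|\mathcal J|^{q/2}n^{-d}.\tag{13}$$
Let $n$ range over $1,2,4,\ldots$. We have
$$S^q\le h_0^q+\sum_n\mathbf 1\{N>n\}\sum_{n\le i<2n}h_{-i}^q.$$
Subadditivity of $\min\{1,\cdot\}$ and $\mathbb P(N>z)\le Cz^{-\omega}$ give
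$$\mathbb P(S^q>z)\le Cz^{-\omega}+\frac Cz+\sum_{n\le z}T_n,\qquad T_n=\mathbb E\Big[\mathbf 1\{\bar g_n<c_0\}\min\Big\{1,\frac1z\sum_{n\le i<2n}h_{-i}^q\Big\}\Big].\tag{14}$$

Choose a power of two $\ell\le n$, and set $\tilde h_i=\mathbb E(h_i\mid\varepsilon_{i-\ell+1},\ldots,\varepsilon_i)$. Since $h_i=\|H_i\|$, inequality (10) gives $\|h_i-\tilde h_i\|_q^q\le C\ell^{-\omega}$. Replacing $h$ by $\tilde h$ in $T_n$ thus costs a constant factor and an additive term $Cn\ell^{-\omega}/z$.

Split $[n,2n)$ into $n/\ell$ blocks of length $\ell$. For one block, the variable
$$V=\min\Big\{1,\frac1z\sum_{i\in\text{block}}\tilde h_{-i}^q\Big\}$$
depends on a set $\mathcal J$ of fewer than $2\ell$ innovations. It is independent of $\mathbb E^{\mathcal J}\bar g_n$, and $\mathbb EV\le C\ell/z$. If $\bar g_n<c_0$, then either $\mathbb E^{\mathcal J}\bar g_n<2c_0$ or $|\bar g_n-\mathbb E^{\mathcal J}\bar g_n|>c_0$. By (13) and the inequalities of Jensen and Markov,
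$$\mathbb E[V\mathbf 1\{\bar g_n<c_0\}]\le C\frac\ell z\,n^{-\omega}+C\ell^{q/2}n^{-d}.$$
Summing over blocks and using $n^{-\omega}\le\ell^{-\omega}$ yields
$$T_n\le C\big(n\ell^{-\omega}/z+\ell^{q/2-1}n^{1-d}\big).\tag{15}$$

For $n\le z^{1/d}$, the definition already gives $T_n\le Cn/z\le Cz^{-(1-1/d)}$. For $z^{1/d}<n\le z$, write $n=z^{v+(1-v)/d}$ with $0<v\le1$, and choose $\ell\in(z^v/2,z^v]$. Then $\ell\le n$, and both terms of (15) are at most
$$Cz^{-v\omega-(1-v)(1-1/d)}.$$
Thus $T_n\le Cz^{-\min\{\omega,1-1/d\}}=Cy^{-\lambda}$ in all cases. The sum in (14) has $O(\log y)$ terms. ∎

*Proof of Theorem 4.1, parts 1 and 3.* The function $\kappa(q,\cdot)$ is continuous, and it is constant on $[1,\infty)$. For part 1 we may therefore assume $b<1$ and $\kappa>0$.

If $q>2$, apply Lemma C.2 and Proposition 5.2. If $q\le2$, then $qb>1$, and (10) and (12) give $\mathbb P(N>n)\le Cn^{1-qb}$. Lemma C.1 gives $\mathbb P(S>y)=o(y^{-(q-1/b)})$, and Proposition 5.2 applies again.

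For part 3 with $q>2$, decrease $b$ if necessary so that $b_*(q)<b<1$. Lemma C.2 then has $\lambda>1$, and Proposition 5.2 gives (E).

It remains to treat $q=2$ with summable coefficients, which includes $b>b_*(2)=1$. By (11), $\sup_jD_{n,j}\le C/n$ and $\sum_jD_{n,j}\le C$. Hence $\operatorname{Var}\bar g_n\le C/n$ by (10). Lemma C.1 with $\theta=1$ gives $\mathbb P(S>y)=o(1/y)$, as required. ∎

## Appendix D. Designs attaining the exponents

Fix $\nu>q$, and let $\eta_i$ be iid with $\mathbb P(\eta_i>y)=y^{-\nu}$ for $y\ge1$. Each example specifies $0\le h_i\le\eta_i$, not identically zero. Set $X_i=\sqrt{h_i}\,U_i$, where the $U_i$ are iid uniform unit vectors, independent of everything else.

Then Assumption 1 holds, $h_0\in L^q$, and $\delta_{H,q}(k)=\|h_k-h_k^{\{0\}}\|_q$ for $k\ge1$. By (2),
$$\|R_0\|\ge1\quad\text{if the last nonzero }h_i\text{ with }i\le0\text{ is at least }1/a.\tag{16}$$

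### D.1 Independent shocks

Take $h_i=\eta_i$. For $0\le k\le1/(4a\mathbb E\eta_0)$, consider the disjoint events
$$\Big\{a\eta_{-k}\ge2,\quad a\sum_{0\le i<k}\eta_{-i}\le\tfrac12\Big\}.$$
By Markov's inequality, each has probability at least $\frac12(a/2)^\nu$. On each, the smallest singular value of $A_0\cdots A_{-k+1}$ is at least $1/2$. The term $j=k$ of (2) then has norm at least one. Therefore
$$\mathbb P(\|R_0\|\ge1)\ge ca^{\nu-1}.\tag{17}$$

### D.2 A shock that switches off the design

For $0<\tau<\nu$, take
$$h_i=\eta_i\prod_{k\ge1}\mathbf 1\{\eta_{i-k}^\tau\le k+1\}.$$
The product equals one with probability $w=\prod_{k\ge1}(1-(k+1)^{-\nu/\tau})>0$.

For $k\ge1$, replacing $\eta_0$ changes $h_k$ only if $\eta_0^\tau$ or its replacement exceeds $k+1$. That event is independent of $\eta_k$, so
$$\delta_{H,q}(k)\le Ck^{-\nu/(\tau q)}\le Ck^{-1/\tau}.$$

Deleting the factors with $i-k\le0$ makes $(X_i)_{i\ge n}$ independent of the past up to time zero. This changes the sequence only if $\eta_{-j}^\tau>n+j+1$ for some $j\ge0$. Hence $\alpha(n)\le Cn^{1-\nu/\tau}$.

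For $0\le k<a^{-\tau}-1$, the event $\{h_{-k}\ge1/a\}$ has probability $wa^\nu$ and forces $h_i=0$ for $-k<i\le0$. These events are disjoint. By (16),
$$\mathbb P(\|R_0\|\ge1)\ge ca^{\nu-\tau}.\tag{18}$$

### D.3 A switch driven by many innovations

Let $b>1/2$ and $\omega'=\nu(b-1/2)$. For $n\in\{2,4,8,\ldots\}$ and $i\in\mathbb Z$, take independent standard normals $\zeta_{n,i}$, independent of the $\eta_i$. Define
$$\Gamma_{n,i}=\frac1{\sqrt n}\sum_{k=0}^{n-1}\zeta_{n,i-k},\qquad u_n=\sqrt{2\omega'\log n},\qquad B_{n,i}=\langle\Gamma_{n,i}-u_n\rangle,$$
$$h_i=\eta_i\Big(1-\sup_{n>\eta_i^\nu}B_{n,i}\Big).$$
The innovation at time $i$ consists of $\eta_i$, $U_i$ and $(\zeta_{n,i})_n$.

We have $\mathbb P(B_{n,i}>0)\le n^{-\omega'}$. Replacing the innovation at time zero affects $B_{n,k}$ only when $k<n$. The change is at most $n^{-1/2}|\zeta_{n,0}-\zeta'_{n,0}|$, and it vanishes unless one of the two versions is positive. Hölder's inequality gives
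$$\|B_{n,k}-B_{n,k}^{\{0\}}\|_q\le Cn^{-1/2}n^{-\omega'/\nu}=Cn^{-b}.$$
Sum over dyadic $n>k$ and use the independence of $\eta_k$. This gives $\delta_{H,q}(k)\le Ck^{-b}$.

Fix $0<\epsilon_1<1$. Let $n$ be the least power of two with $n\ge a^{-\nu}$, and put $\ell=\lceil\epsilon_1n\rceil$. Let $\bar\zeta$ be the mean of $\zeta_{n,j}$ over $-n-\ell<j\le0$.

The Gaussian vector $(\Gamma_{n,i}-\sqrt n\,\bar\zeta)_{-\ell<i\le0}$ is uncorrelated with $\bar\zeta$, hence independent of it. Its entries are bounded by $3n^{-1/2}$ times the largest absolute partial sum of these $n+\ell\le2n$ normals. By Kolmogorov's inequality, all entries lie in $[-6,6]$ with probability at least $1/2$. Thus
$$\mathbb P(B_{n,i}=1\text{ for all }-\ell<i\le0)\ge\tfrac12\mathbb P(\sqrt n\,\bar\zeta\ge u_n+7)=n^{-\omega'(1+\epsilon_1)+o(1)}.$$

Independently, with probability at least $1-e^{-\epsilon_1}$, some $i\in(-\ell,0]$ has $\eta_i^\nu\ge n$. Let $i^*$ be the last such index. Given all the $\eta_i$ and the normals at scale $n$, we have $B_{n',i^*}=0$ for every dyadic $n'>n$ with probability at least $1-Cn^{-\omega'}$.

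When all three events occur, $h_{i^*}=\eta_{i^*}\ge1/a$ and $h_i=0$ for $i^*<i\le0$. In particular, the design is not identically zero. By (16),
$$\mathbb P(\|R_0\|\ge1)\ge a^{\nu^2(b-1/2)(1+\epsilon_1)+o(1)}.\tag{19}$$

*Proof of the lower bounds in Theorems 4.1 and 4.2.* By Lemma 5.1(3), each of (17)–(19) bounds $\Delta_*(a)$ from below, up to a constant.

For Theorem 4.1 with $0<\kappa<1$, use the example corresponding to the smallest term in $\kappa$. Take $\nu$ close to $q$, with $\tau=1/b$ in (18) and $\epsilon_1$ small in (19). If $\kappa=0$, increase $b$ until $0<\kappa(q,b)<\min\{1,\epsilon/2\}$. This only shrinks the class.

For Theorem 4.2, use (17), or (18) with $\tau=\nu/(1+\theta)$, again with $\nu$ close to $q$. Finally, $\kappa<1$ there exactly when $q<2$ or $\theta<1/(q-1)$. The lower bound excludes (E) in those cases. ∎

## Appendix E. Proofs for prescribed marginals

The four cases below are exhaustive and together prove Theorem 3.2.

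### E.1 Bounded marginals

Suppose $h_0\le K$, and take $t=aK/2<1$. By (6), the inequality $R\preceq\rho_tI$ is preserved by every update. The partial sums of (2) arise by starting from zero, so $R_0\preceq\rho_tI$. Thus $\psi_0\le aK/2$, and Lemma 5.1(2) gives (E). ∎

### E.2 Scalar marginals satisfying (3)

For $p=1$ and $0\le t<1$, we claim that
$$W_1-W_0\le x_1(x_1-t)_+-x_1(\psi_0-t)_+.\tag{20}$$
There are three cases.

- If $\psi_0\le t$, this follows from (7).
- If $\psi_0>t$ and $W_1>0$, use (6) at level $\psi_0$. It gives $W_1-W_0=\log(1+x_1(x_1-2\psi_0))\le x_1(x_1-\psi_0)$, which implies (20).
- If $\psi_0>t$ and $W_1=0$, then $W_1-W_0\le-(\psi_0-t)$ by (5). This suffices when $x_1\le1$. When $x_1>1$, the right side of (20) is nonnegative.

Put $V=\psi_0/a$ and $d\mathbb P^*=(h_1/H)\,d\mathbb P$. Under $\mathbb P^*$, the variable $h_1$ has quantile function $Q$. Since $\int_0^{1/2}Q(1-v)\,dv\le Q(1/2)\mathcal I(F)$, we have $\mathbb Eh_0^2<\infty$. Lemma B.1 and (20) give
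$$\mathbb E^*(V-s)_+\le\mathbb E^*(h_1-s)_+\qquad(s\ge0),\tag{21}$$
the case $s\ge1/a$ being trivial.

We undo the size bias by the Hardy–Littlewood rearrangement argument. Suppose $\mathbb P^*(B)=w>0$, and put $s'=\max\{s,Q(1-w)\}$, with $Q(0)=0$. By (21),
$$\mathbb E^*[(V-s)_+\mathbf 1_B]\le(s'-s)w+\mathbb E^*(h_1-s')_+=\int_0^w(Q(1-v)-s)_+\,dv.$$
Take $B=\{1/h_1>y\}$. Then $(0,w)$ agrees with $\{v:1/Q(v)>y\}$ up to an endpoint. Integrating over $y>0$ and using $h_1>0$ almost surely, we get
$$\mathbb E(V-s)_+=H\,\mathbb E^*\frac{(V-s)_+}{h_1}\le H\int_0^1\frac{(Q(1-v)-s)_+}{Q(v)}\,dv.$$
At $s=0$, Lemma 5.1(1) gives $\Delta(a)\le2H\mathcal I(F)a$. The right side does not depend on $a$ and vanishes as $s\to\infty$. Lemma 5.1(2) gives (E). ∎

### E.3 Arbitrarily slow convergence

A *word* is a finite nonempty sequence of vectors. The next lemma uses a standard regeneration argument; compare Comets et al. (2002).

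**Lemma E.1.** *Let $\Lambda$ be a measure on words that charges one-letter words and satisfies $\int\sum_j\delta_{w_j}\,\Lambda(dw)=F$. There is a design with marginal $F$, formed by concatenating words, in which a word from a set $B$ begins at any given time with probability $\Lambda(B)$.*

*Proof.* The total mass $|\Lambda|$ is at most one. Let the innovations be iid words with law $\Lambda/|\Lambda|$ and lengths $T_i$, so $\mathbb ET_0=1/|\Lambda|$.

Call $i$ *free* if $T_{i-k}\le k$ for every $k\ge1$. This has probability $\prod_k\mathbb P(T_0\le k)>0$. By ergodicity, free times occur arbitrarily far in the past.

Starting at a free time $i$, write the word $\varepsilon_i$, move to $i+T_i$, and repeat. This procedure cannot jump over a free time, so all starting points give consistent sequences. They define a stationary causal process.

Whether a word begins at $i$ depends only on earlier innovations. Let $\pi$ be the probability of this event. Exactly one word covers time zero, so $\pi\sum_{k\ge0}\mathbb P(T_0>k)=1$ and $\pi=|\Lambda|$. This gives the stated word probabilities. Summing over the position of time zero within its word gives marginal $F$. ∎

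*Proof of Theorem 3.2(2).* There is $\delta>0$ such that
$$F\{y:\operatorname{dist}(u,\mathbb Ry)\ge\delta\}\ge\delta\quad\text{for every unit vector }u.\tag{22}$$
This is immediate if $F\{0\}>0$. If $p\ge2$, the support contains two linearly independent vectors. Small balls around them have positive mass, and no unit vector is close to lines through both balls.

Let $\xi,\xi'$ be independent with law $F$. Choose $y_1<y_2<\cdots\to\infty$ so that
$$0<p_j:=\mathbb P(\|\xi\|^2\ge y_j)\le2^{-j},\qquad f(a)\le4^{-j}\ \text{ whenever }1/(\delta a)\ge y_j.$$
Define
$$K=\sum_{j\ge1}\lceil2^{-j}/p_j\rceil\,\mathbf 1\{\|\xi\|^2\ge y_j\}.$$
Then $\mathbb EK\le2$ and $\mathbb P(K=0)\ge1/2$.

Form a word from $\xi$ followed by $K$ copies of $\xi'$. Let $\Lambda$ be its law divided by $1+\mathbb EK$. Since $K$ and $\xi'$ are independent, Lemma E.1 applies with marginal $F$.

Suppose $a\delta\|\xi\|^2\ge1$ and $\operatorname{dist}(\xi/\|\xi\|,\mathbb R\xi')\ge\delta$. Choose a unit vector $u\perp\xi'$ with $u^\top\xi\ge\delta\|\xi\|$. After the update with $\xi$,
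$$u^\top Ru\ge a^2\|\xi\|^2(u^\top\xi)^2\ge1.$$
The next $K$ updates leave $u^\top Ru$ unchanged. For $y_j\le1/(\delta a)<y_{j+1}$, condition (22) therefore gives
$$\mathbb P(\|R_0\|\ge1)\ge\frac\delta3\,\mathbb E\big[K\mathbf 1\{\|\xi\|^2\ge y_{j+1}\}\big]\ge\frac\delta6\,2^{-j}.$$
By Lemma 5.1(3), $\Delta_*(a)\ge c2^{-j}\ge4^{-j}\ge f(a)$ for all small $a$. ∎

### E.4 Necessity of the quantile condition

*Proof of Theorem 3.2(3).* The integral $\mathcal I(F)$ can diverge only at zero. Choose $1/2=v_1>v_2>\cdots>0$ and $a_j\downarrow0$ such that
$$\int_{v_{j+1}}^{v_j}\frac{Q(1-v)}{Q(v)}\,dv\ge j,\qquad a_jQ(1-v_{j+1})\le\frac14.$$
For $v\in(v_{j+1},v_j]$, put
$$k_+=\Big\lfloor\frac1{4a_jQ(1-v)}\Big\rfloor,\qquad k_-=\Big\lfloor\frac1{4a_jQ(v)}\Big\rfloor.$$
Each floor is at least half its argument. Form a word of squared covariates from $k_+$ copies of $Q(1-v)$ followed by $k_-$ copies of $Q(v)$. Give these words the measure $a_jH\,dv$.

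Because $F\{0\}=0$, the prescribed law of $h_0$ is $H\int_0^1Q(v)^{-1}\delta_{Q(v)}\,dv$. The total letter measure of our words is at most one quarter of this law. Supply the remainder with one-letter words. Assign signs independently, using the conditional law of $X_0$ given $X_0^2$ under $F$. Lemma E.1 gives a design with marginal $F$.

Take $a=a_j$ with $j$ large, and consider a word indexed by $v\in(v_{j+1},v_j]$. Its letters satisfy $a\sum h_i\le1/2$, so every product of factors $1-ah_i$ within it is at least $1/2$. At each of its last $k_-$ positions, (2) gives
$$R_i\ge\tfrac14k_+a^2Q(1-v)^2\ge\frac{aQ(1-v)}{32},\qquad\text{and hence}\qquad\psi_i\ge\frac{aQ(1-v)}{64}.$$
Summing over these positions,
$$\mathbb E\psi_0\ge\int_{v_{j+1}}^{v_j}a_jH\cdot\frac1{8a_jQ(v)}\cdot\frac{a_jQ(1-v)}{64}\,dv\ge\frac{jHa_j}{512}.$$
Lemma 5.1(1) gives $\Delta(a_j)/a_j\to\infty$. ∎
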